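\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbf E}
\newcommand{\LL}{\mathcal L}
\newcommand{\B}{\mathcal B}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\begin{center}
\textbf{A SINGLE SNAPSHOT WITH GENERATION NUMBERS DETERMINES\\ THE LANDSCAPE OF A BRANCHING SDE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
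Snapshots of gene expression confound the motion of cells with their birth and death. Ventre et al.\ showed that weighting each cell according to its depth in a lineage tree removes the effect of birth, provided that no cell dies and every cell is sampled. Otherwise their method is biased, and they attributed the bias to the data. We prove that for a generic birth rate the data carry no such ambiguity. For a branching SDE with gradient drift on the torus, the joint law of the state and the depth of a sampled cell at \emph{one} time determines the landscape at that time. The birth rate, death rate, sampling fraction and initial law are unknown, and all coefficients may vary in time. If the coefficients are time-independent and the sampling fraction is known, one snapshot determines the whole model. In general, a time course of depths determines the law of the underlying SDE, together with everything that complete dated trees reveal about birth and death. We deduce an estimator that is consistent with one subsampled tree per timepoint, and a parametric rate in finite-dimensional families. The proof combines semiclassical asymptotics of the generating function of the depth with a degenerate maximum principle.
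\end{abstract}

\tableofcontents

\section{Introduction}

Single-cell RNA sequencing reports the state of thousands of cells at once and destroys each of them. A developing tissue is therefore known through snapshots that have no cell in common. Trajectory inference asks for the dynamics behind these snapshots, and above all for the Waddington landscape, the potential that drives cells towards their fates.

\bigskip

For cells that neither divide nor die, this problem has a mathematical theory. Following Waddington-OT \cite{wot}, Lavenant et al.\ \cite{lavenant} proved that a stochastic differential equation (SDE) with gradient drift and known diffusivity is determined by its marginals at all times, and they gave a consistent estimator; see also \cite{chizat}. Later identifiability results exchange the gradient assumption for time-homogeneity \cite{guan,nguyen}. Unknown proliferation is a basic obstruction, because a region may gain mass either by attracting cells or by making them divide. A single snapshot says even less: to extract a landscape from it, Weinreb et al.\ \cite{weinreb} need a population at steady state and known growth rates.

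\bigskip

Ventre, Forrow, Gadhiwala, Chakraborty, Angel and Schiebinger \cite{ventre} addressed proliferation by means of lineage tracing. They attach to each sampled cell its \emph{observable generation number} $\tilde m$, which is its depth in the lineage tree of the sample. Without death and subsampling, the weights $2^{-\tilde m}$ recover the marginals of the underlying SDE, so that \cite{lavenant} applies. With death or subsampling, these weights produce a potential biased by the logarithm of a survival probability. It is argued in \cite[Section 5.2]{ventre} that an unbiased reconstruction would require new experimental techniques. Even when every division is recorded, the consistency theorem of \cite[Section 6]{ventre} takes the death rate as known.

\bigskip

The main result of this article is that observable generation numbers do determine the landscape under unknown death and subsampling, and that a single timepoint is enough. The idea is to use the weights $z^{\tilde m}$ for all real $z$. As $z\to+\infty$, they select ancestries that stayed until the last moment near the most proliferative state. As $z\to-\infty$, they do the same for the least proliferative state. Each limit shows the landscape with an unknown distortion, and the two distortions can be cancelled against each other.

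\bigskip

This use of lineage information differs from those we know of. The methods \cite{lineageot,cospar,moslin,gowri} fit couplings or generative models to lineage-traced cells. Kin correlation analysis \cite{hormoz} recovers time-homogeneous transitions between finitely many states from one snapshot, using the joint states of relatives in a known pedigree. Division counts are used in \cite{nozoe,genthon} to measure selection and survivor bias in tracked populations, and \cite{chakraborty} relates real to observable generation numbers. For birth--death processes without a state variable, one dated tree does not identify time-varying rates \cite{louca}, while counts of hidden births restore identifiability \cite{dieselhorst}. Our data contain neither branch lengths nor joint states of relatives, and the unknowns are functions of both time and state.

\subsubsection*{Mathematical overview}

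We use the model of \cite{ventre}. The state space is the torus $\X=\mathbb R^g/\mathbb Z^g$, which is compact and without boundary as in \cite{lavenant}. A founder cell starts with law $\mu_0$. Each cell moves according to
\begin{equation}\label{sde}
\dd X_s=-\nabla\Psi(s,X_s)\,\dd s+\sqrt\tau\,\dd B_s,
\end{equation}
divides at rate $b(s,X_s)$ and dies at rate $d(s,X_s)$. At the time $t$ of measurement, each living cell is sampled with probability $q(t)$. Let $\tilde\rho_t(m,A)$ be the expected number of sampled cells with state in $A$ and $\tilde m=m$.

We call a function on $\X$ \emph{simple} if it attains its maximum at exactly one point and its minimum at exactly one point, with an invertible Hessian at both. It may have any number of other local extrema. Simple functions are open and dense in $C^k(\X)$ for every $k\ge2$. Our results can be summarized as follows.

\begin{theo}\label{summary}
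Let the coefficients be of class $C^6$ and let $\tau$ be known.
\begin{enumerate}
\item If $t>0$ and $b(t,\cdot)$ is simple, then $\tilde\rho_t$, even normalized to have mass one, determines $\nabla\Psi(t,\cdot)$. It also determines $q(t)b(t,\cdot)$ and $(b-d+\partial_s\Psi/\tau)(t,\cdot)$ up to additive constants.
\item If moreover $\Psi,b,d$ are known to be time-independent, then $\tilde\rho_t$ and $q(t)$ determine $\nabla\Psi$, $b$, $d$ and $\mu_0$.
\item If $b(t,\cdot)$ is simple for a dense set of times, then $(\tilde\rho_t)_{t\in[0,T]}$ determines
\[
\nabla\Psi,\qquad \mu_0,\qquad q(0),\qquad qb,\qquad b-d+q'/q .
\]
These quantities in turn determine the law of the sampled trees, with their branching times and leaf states. They can be estimated consistently from one tree per timepoint, and so can the path-measure of \eqref{sde}.
\end{enumerate}
\end{theo}

Simplicity is required of the true birth rate only, and not of the competing models. Some condition of this kind is necessary in the first statement (Remark \ref{sharp}). For real generation numbers a weaker condition suffices in a time course, and the death rate need not be known (Theorem \ref{real}).

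\subsection*{Organization of the paper}

Section \ref{setting} describes the observations and the assumptions. Section \ref{tilt} studies the generating function of the generation number for large $|z|$. Section \ref{one} proves the results on a single snapshot. Section \ref{course} treats time courses and proves the consistency theorem. Section \ref{recording} concerns real generation numbers.

\section{Observations and mathematical assumptions}\label{setting}

\subsection{Description of the data}

An experiment grows a clone from one founder and samples it at a time $t\in[0,T]$. At a division the mother is replaced by two daughters at her position, which then evolve independently. Living cells are sampled independently of each other. The \emph{real} generation number of a sampled cell counts all divisions in its ancestry. Its \emph{observable} generation number $\tilde m$ counts those at which the other daughter also has a sampled descendant (possibly herself).

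We denote by $\rho_t$ and $\tilde\rho_t$ the corresponding intensities of sampled cells on $\mathbb N\times\X$. They are expectations per founder, so clones with an empty sample are counted. Their normalized versions are the limits of the histograms obtained by pooling the cells of many independent clones. These histograms do not require the number of founders.

\subsection{Description of the model}

A \emph{model} is a tuple $\theta=(\Psi,b,d,q,\mu_0)$ satisfying the following condition. The diffusivity $\tau>0$ is common to all models unless stated otherwise.

\begin{ass}
The functions $\Psi,b,d$ belong to $C^6([0,T]\times\X)$, with $b,d\ge0$. The function $q$ belongs to $C^6([0,T])$, with $0<q\le1$. The initial law $\mu_0$ is any probability measure on $\X$.
\end{ass}

We write
\[
\LL f=-\nabla\Psi\cdot\nabla f+\frac\tau2\Delta f,\qquad \beta=qb,\qquad \gamma=b-d+\frac{q'}q .
\]
Let $S^t(s,x)$ be the probability that a cell at $x$ at time $s$ has a descendant sampled at time $t$. Conditioning on the first branching event gives the classical equation
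\begin{equation}\label{kpp}
-\partial_sS^t=\LL S^t+(b-d)S^t-b(S^t)^2,\qquad S^t(t,\cdot)=q(t).
\end{equation}

We use parabolic Schauder theory \cite{lsu} in two ways. First, $S^t\in C^3([0,t]\times\X)$. Second, at positive times, a solution of a heat equation with a $C^3$ potential has continuous derivatives $\partial_s^i\nabla^j$ for $2i+j\le4$. We call a function with these derivatives \emph{regular}.

\section{Tilting the ancestry of a cell using generation numbers}\label{tilt}

\subsection{Master equation for the generating function}

Both kinds of generation number obey a linear equation of the form
\begin{equation}\label{master}
\partial_su_z=\LL^*u_z+\big(a+(z-1)w\big)u_z,\qquad u_z(0)=\mu_0 .
\end{equation}
The next proposition reformulates the master equations of \cite{ventre}, without conditioning on survival.

\begin{prop}\label{gen}
Let $a=b-d$ and $z\in\mathbb R$. If $w=2bS^t$, then $\sum_mz^m\tilde\rho_t(m,\cdot)=q(t)u_z(t)$. If $w=2b$, then $\sum_mz^m\rho_t(m,\cdot)=q(t)u_z(t)$.
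\end{prop}

\begin{proof}
Let $z\in[0,1]$ and let $f$ be smooth. Start from one cell at $(s,x)$, and let $M(s,x)$ be the expected sum of $z^{\tilde m}f(X)$ over the cells sampled at $t$. After a division, the contribution of each daughter is multiplied by $z$ if the other daughter has a sampled descendant, and by $1$ otherwise. The daughters are independent, so
\[
-\partial_sM=\LL M-(b+d)M+2b\big(1+(z-1)S^t\big)M,\qquad M(t,\cdot)=q(t)f .
\]
This is the adjoint of \eqref{master}, which proves the claim for $z\in[0,1]$. By the Feynman--Kac formula $\langle f,u_z(t)\rangle$ is entire in $z$. Identifying coefficients gives
\begin{equation}\label{fk}
\langle f,\tilde\rho_t(m,\cdot)\rangle=q(t)\,\E\Big[f(X_t)\,e^{\int_0^t(a-w)(s,X_s)\dd s}\,\frac1{m!}\Big(\int_0^tw(s,X_s)\,\dd s\Big)^m\Big],
\end{equation}
where $X$ solves \eqref{sde}, and the claim follows for all $z$. For real generation numbers, replace $S^t$ by $1$.
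\end{proof}

We shall not need the particular form of $a$ and $w$ until Section \ref{auto}.

\begin{defn}
A \emph{counter} is a tuple $(\tau,t,\Psi,a,w,\mu_0)$ with $\tau,t>0$, $\Psi\in C^6([0,t]\times\X)$, $a,w\in C^3([0,t]\times\X)$, $w\ge0$ and $\mu_0$ a probability measure. Its \emph{snapshot} is the probability measure on $\mathbb N\times\X$ obtained by normalizing the expectation in \eqref{fk}.
\end{defn}

The snapshot determines all the functions $u_z(t,\cdot)$, $z\in\mathbb R$, up to a common factor. These functions are positive, including for $z<0$.

\subsection{Hamilton--Jacobi equation and leading order}

The time change $s\mapsto\tau s$ replaces $(\tau,\Psi,a,w)$ by $(1,\Psi/\tau,a/\tau,w/\tau)$, so we take $\tau=1$. A direct computation shows that $f_z=e^\Psi u_z$ satisfies
\begin{equation}\label{schr}
\partial_sf_z=\tfrac12\Delta f_z+\big(U+(z-1)w\big)f_z,\qquad U=a+\partial_s\Psi+\tfrac12\big(\Delta\Psi-|\nabla\Psi|^2\big).
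\end{equation}
Choose a sign, let $h>0$ be small, and set
\begin{equation}\label{defv}
z=1\pm h^{-2},\qquad v_h(\sigma,x)=-h\log f_z(t-h\sigma,x),\qquad V_h(\sigma,x)=(\mp w-h^2U)(t-h\sigma,x).
\end{equation}
Then \eqref{schr} becomes
\begin{equation}\label{hj}
\partial_\sigma v_h+\frac h2\Delta v_h-\frac12|\nabla v_h|^2+V_h=0 .
\end{equation}
Let $x_+$ be a maximizer and $x_-$ a minimizer of $w(t,\cdot)$, and write $[f]_\pm=f-f(x_\pm)$. We replace $V_h(\sigma,\cdot)$ by $[V_h(\sigma,\cdot)]_\pm$, and keep \eqref{hj} valid by adding to $v_h$ a function of $\sigma$ alone. The resulting family is adapted, in the sense below, to
\[
V_\pm=\mp[w(t,\cdot)]_\pm\ge0 .
\]

\begin{defn}
Let $V\in C^3(\X)$ with $\min V=0$. A family $(v_h,V_h)$ is \emph{adapted to $V$} if there are $\ell_0,C_0>0$ such that, on $[0,2\ell_0/h]\times\X$, the function $V_h$ is $C^3$, the function $v_h$ is a regular solution of \eqref{hj}, and
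\[
\|V_h(\sigma,\cdot)-V\|_{C^2}\le C_0h(1+\sigma).
\]
\end{defn}

For the rest of this section we fix an adapted family. Statements hold for all sufficiently small $h$, and the constants $C,c>0$ do not depend on $h$. The tools come from stochastic control \cite{fleming}, the theory of semiconcave functions \cite{cannarsa} and the semiclassical analysis of ground states \cite{hs,simon}. We prove the estimates we need, because the potential depends on time and $\sigma$ ranges over an interval of length $1/h$.

The ancestry of a cell, read backwards in time and tilted by $z$, is the diffusion
\begin{equation}\label{Y}
\dd Y_\sigma=-\nabla v_h(\sigma,Y_\sigma)\,\dd\sigma+\sqrt h\,\dd B_\sigma ,
\end{equation}
a driven process in the terminology of \cite{chetrite}. By It\^o's formula and \eqref{hj},
\begin{equation}\label{ito}
\dd v_h(\sigma,Y_\sigma)=-\big(\tfrac12|\nabla v_h|^2+V_h\big)\dd\sigma+\sqrt h\,\nabla v_h\cdot\dd B_\sigma .
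\end{equation}
The \emph{action} of a curve $\xi$ is $\int(\frac12|\dot\xi|^2+V(\xi))\,\dd\sigma$. Let $A_L(x,y)$ be the least action of a curve going from $x$ to $y$ in time $L$, and let $Q_Lu(x)=\min_y\{A_L(x,y)+u(y)\}$. A curve can wait at a zero of $V$ at no cost, so $A_L\le C$ uniformly in $L\ge2$.

\begin{lem}\label{first}
\begin{enumerate}
\item[(a)] $|\nabla v_h|\le C$ on $[0,\ell_0/h]\times\X$.
\item[(b)] If $\sigma+L\le\ell_0/h$, then $\|v_h(\sigma,\cdot)-Q_Lv_h(\sigma+L,\cdot)\|_\infty\le C_L(\sqrt h+h\sigma)$, where $C_L$ is nondecreasing in $L$.
\item[(c)] Up to additive constants, the functions $v_h(0,\cdot)$ have uniformly convergent subsequences as $h\to0$. Every limit $\bar v$ satisfies $\frac12|\nabla\bar v|^2=V$ almost everywhere.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose $K>0$ with $|\nabla^2V_h|\le K^2$, and let $y=\partial_{ii}v_h$. Differentiating \eqref{hj} twice gives
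\[
\partial_\sigma y+\tfrac h2\Delta y-\nabla v_h\cdot\nabla y\ge y^2-K^2 .
\]
The function $\bar y(\sigma)=K+(2\ell_0/h-\sigma)^{-1}$ blows up at $2\ell_0/h$ and satisfies $\bar y'<\bar y^2-K^2$. If $y$ reached $\bar y$, then at a contact point with the largest value of $\sigma$ we would have $\nabla y=0$, $\Delta y\le0$ and $\partial_\sigma y\le\bar y'$, a contradiction. Hence $\partial_{ii}v_h\le C$ for $\sigma\le\ell_0/h$. On each circle in direction $i$, the periodic function $\partial_iv_h$ vanishes somewhere and has derivative at most $C$. Thus $|\partial_iv_h|\le C$.

(b) Let $\alpha$ be a bounded nonanticipating control, and let $Y^\alpha$ solve $\dd Y^\alpha=\alpha\,\dd\sigma+\sqrt h\,\dd B$ from $(\sigma,x)$. It\^o's formula gives
\[
v_h(\sigma,x)\le\E\Big[\int_\sigma^{\sigma+L}\big(\tfrac12|\alpha|^2+V_h(\cdot,Y^\alpha)\big)+v_h(\sigma+L,Y^\alpha_{\sigma+L})\Big],
\]
with equality for the feedback \eqref{Y}. Replacing $V_h$ by $V$ and removing the Brownian term from $Y^\alpha$ changes the right-hand side by at most $C_L(\sqrt h+h\sigma)$, by (a). Taking for $\alpha$ the velocity of an optimal curve for $Q_L$ gives one inequality, and taking the feedback gives the other.

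(c) Compactness follows from (a). By (a) and (b), for each $L\ge2$ there is a Lipschitz function $u_L$ with $\bar v=Q_Lu_L$. Let $\bar v$ be differentiable at $x$, and let $\xi$ be an optimal curve for $Q_Lu_L(x)$. The first variation gives $\ddot\xi=\nabla V(\xi)$ and $\dot\xi(0)=-\nabla\bar v(x)$. The energy $\frac12|\dot\xi|^2-V(\xi)$ is constant, and its absolute value is at most $A_L(x,\xi(L))/L\le C/L$. Therefore $|\frac12|\nabla\bar v(x)|^2-V(x)|\le C/L$, and we let $L\to\infty$.
\end{proof}

\subsection{Long-time behavior of the tilted ancestry}

The landscape enters $v_h$ only at order $h$. To see it, we must show that the distant past has a much smaller effect on the spatial variation of $v_h(0,\cdot)$. From here to the end of Section \ref{tilt}, \emph{we assume that $V$ has a single zero $x_*$ and that $\nabla^2V(x_*)$ is positive definite}.

Let $\B(r)$ be the open ball of radius $r$ around $x_*$. Let $D(x)$ be the least action of a curve defined on $[0,\infty)$ and starting at $x$. This is the Agmon distance from $x$ to $x_*$. We call the minimizing curves \emph{rays}. The following facts are classical.

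\begin{lem}\label{rays}
\begin{enumerate}
\item[(a)] There is a ray from every point. Every ray satisfies $\ddot\xi=\nabla V(\xi)$ and $\frac12|\dot\xi|^2=V(\xi)$. For $\sigma_0>0$, the curve $\xi(\sigma_0+\cdot)$ is the only ray from $\xi(\sigma_0)$.
\item[(b)] $D$ is Lipschitz and comparable to $\dist(\cdot,x_*)^2$. All rays satisfy $\dist(\xi(\sigma),x_*)\le Ce^{-c\sigma}$.
\item[(c)] There is $C_1$ such that $D(x+y)\le D(x)-\dot\xi(0)\cdot y+C_1|y|^2$ for every ray $\xi$ from $x$.
\item[(d)] $A_L(x,y)\to D(x)+D(y)$ uniformly as $L\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Rays exist by the direct method and solve the Euler--Lagrange equation. Their energy is constant, and it is zero because the action is finite. Following $\xi$ until $\sigma_0$ and then any ray from $\xi(\sigma_0)$ produces a ray with the same initial position and velocity as $\xi$, which must be $\xi$.

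(b) Prepending a segment at unit speed shows that $D$ is Lipschitz. The function $V$ is comparable to $\dist(\cdot,x_*)^2$. A segment to $x_*$ run in unit time gives the upper bound on $D$. For the lower bound, the action is at least $\int\sqrt{2V(\xi)}|\dot\xi|$, and a curve of finite action comes arbitrarily close to $x_*$. Along a ray, $(D\circ\xi)'=-2V(\xi)\le-cD(\xi)$.

(c) Use the competitor $\xi(\sigma)+(1-\sigma)_+y$ and integrate by parts.

(d) For the upper bound, follow rays from $x$ and from $y$ for a time $(L-1)/2$ and join their ends by a segment. For the lower bound, an optimal curve has action at most $C$, so it visits a point $x'$ with $V(x')\le C/L$. Cutting it there gives $D(x)+D(y)\le A_L(x,y)+2D(x')\le A_L(x,y)+C/L$.
\end{proof}

We record a consequence. For all $\varepsilon,L>0$ there is $\ell\in(0,\ell_0)$ such that, for all $x,y$,
\begin{equation}\label{incr}
v_h(\sigma',y)-v_h(\sigma,x)\ge D(y)-D(x)-\varepsilon\qquad\text{if }0\le\sigma\le\sigma'\le\min(\sigma+L,\ell/h).
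\end{equation}
Indeed, by Lemma \ref{rays}(d) there is $L'$ such that $Q_{L'}u-D$ is within $\varepsilon/8$ of a constant for every continuous $u$. For $\ell$ small, Lemma \ref{first}(b) then gives $|v_h(\sigma,x)-v_h(\sigma,x_*)-D(x)|\le\varepsilon/3$ whenever $\sigma\le\ell/h$. The same lemma, with the constant curve at $x_*$ as a competitor, gives $v_h(\sigma,x_*)\le v_h(\sigma',x_*)+\varepsilon/3$.

\begin{lem}\label{confine}
For every small $r>0$ there are $r'\in(0,r)$ and $L,\ell,c>0$ with the following property. Let $Y$ solve \eqref{Y} from any $(\sigma_0,x)$ with $\sigma_0\le\ell/h$. With probability at least $1-e^{-c/h}$, it stays in $\B(r)$ during $[\sigma_0+L,\ell/h]$, and during $[\sigma_0,\ell/h]$ if $x\in\B(r')$.
\end{lem}

\begin{proof}
Choose $\varepsilon>0$ with $D>4\varepsilon$ outside $\B(r)$. Then choose $r'$ with $D\le\varepsilon$ on $\B(r')$, and $L$ with $LV>\max D+3\varepsilon$ outside $\B(r')$. Finally choose $\ell$ so that, at times up to $2\ell/h$, we have $2L|V_h-V|\le\varepsilon$ and \eqref{incr} holds with $2L$ in place of $L$.

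By \eqref{ito}, the process $\exp\big(h^{-1}(v_h(\sigma,Y_\sigma)+\int_{\sigma_0}^\sigma V_h)\big)$ is a positive martingale. Let $\zeta\le\ell/h+L$ be a stopping time. The maximal inequality and \eqref{incr} show that, with probability at least $1-e^{-\varepsilon/h}$,
\begin{equation}\label{lyap}
D(Y_\sigma)+\int_\zeta^\sigma V(Y)\le D(Y_\zeta)+3\varepsilon\qquad\text{for all }\sigma\in[\zeta,\zeta+2L].
\end{equation}
Put $\sigma_j=\sigma_0+jL$. Let $\zeta_j$ be the first time from $\sigma_j$ on at which $Y\in\overline{\B(r')}$, capped at $\sigma_{j+1}$. Inequality \eqref{lyap} for $\zeta=\sigma_j$ forces $Y_{\zeta_j}\in\overline{\B(r')}$. Inequality \eqref{lyap} for $\zeta=\zeta_j$ then keeps $Y$ in $\B(r)$ during $[\zeta_j,\zeta_j+2L]$, which contains $[\sigma_{j+1},\sigma_{j+2}]$. If $x\in\B(r')$, then $\zeta_0=\sigma_0$. A union bound over $O(1/h)$ values of $j$ concludes the proof.
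\end{proof}

\begin{lem}\label{couple}
Let $Y^x$ denote the solution of \eqref{Y} from $(0,x)$, with the same Brownian motion for all $x$.
\begin{enumerate}
\item[(a)] There is $\ell\in(0,\ell_0)$ such that $\E\dist(Y^x_\sigma,Y^{x'}_\sigma)\le Ce^{-c\sigma}$ for all $x,x'$ and all $\sigma\le\ell/h$.
\item[(b)] If $\xi$ is the only ray from $x$, then $Y^x\to\xi$ in probability as $h\to0$, uniformly on bounded intervals.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We first show that $\nabla v_h$ is almost strongly monotone near $x_*$, by a localized form of the monotonicity method for forward--backward SDEs \cite{hupeng}. Choose $r<1/4$ and $\kappa,\ell>0$ such that $\nabla^2V_h\ge2\kappa^2I$ on $\B(r)$ for $\sigma\le2\ell/h$. Let $r'$ be given by Lemma \ref{confine}, and decrease $\ell$ so that its conclusion holds up to time $2\ell/h$.

Start two solutions $Y,Y'$ from $y,y'\in\B(r')$ at a time $\sigma_0\le\ell/h$, with the same noise. Let $\zeta$ be the first time that one of them leaves $\B(r)$, capped at $2\ell/h$. Up to time $\zeta$, put $Z=Y-Y'$ and $\Pi=\nabla v_h(\sigma,Y)-\nabla v_h(\sigma,Y')$. Differentiating \eqref{hj} and applying It\^o's formula, we get
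\[
\dd Z=-\Pi\,\dd\sigma,\qquad \dd\Pi=-\big(\nabla V_h(\sigma,Y)-\nabla V_h(\sigma,Y')\big)\dd\sigma+\dd(\text{martingale}).
\]
The drift of $\Lambda=Z\cdot\Pi-\kappa|Z|^2$ is therefore at most
\[
-|\Pi|^2-2\kappa^2|Z|^2+2\kappa Z\cdot\Pi\le2\kappa\Lambda .
\]
So $e^{-2\kappa\sigma}\Lambda$, stopped at $\zeta$, is a supermartingale. By Lemma \ref{first}(a), $|\Lambda|\le C$. By Lemma \ref{confine}, $\zeta-\sigma_0\ge\ell/h$ outside an event of probability $2e^{-c/h}$. Hence $\Lambda_{\sigma_0}\ge-C\,\E e^{-2\kappa(\zeta-\sigma_0)}\ge-Ce^{-c/h}$. In other words,
\begin{equation}\label{mono}
(y-y')\cdot\big(\nabla v_h(\sigma_0,y)-\nabla v_h(\sigma_0,y')\big)\ge\kappa|y-y'|^2-Ce^{-c/h}
\end{equation}
for all $y,y'\in\B(r')$ and $\sigma_0\le\ell/h$.

Now apply Lemma \ref{confine} with $r'$ in place of $r$, decreasing $\ell$ again. Outside an event of probability $2e^{-c/h}$, both $Y^x$ and $Y^{x'}$ stay in $\B(r')$ during $[L,\ell/h]$. On that interval their difference satisfies $\frac{\dd}{\dd\sigma}|Z|^2\le-2\kappa|Z|^2+Ce^{-c/h}$, by \eqref{mono}. The expected distance is thus at most $Ce^{-\kappa\sigma}+Ce^{-c/h}$. This proves (a), since $1/h\ge\sigma/\ell$.

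(b) The curves $\eta_h=Y^x-\sqrt hB$ are uniformly Lipschitz, so their laws are tight. For a curve $\eta$ starting at $x$, let $I_L(\eta)$ be its action on $[0,L]$ plus $D(\eta(L))$. This functional is lower semicontinuous, and $I_L\ge D(x)$ by the definition of $D$. Taking expectations in \eqref{ito} and using \eqref{incr} gives $\limsup_{h\to0}\E I_L(\eta_h)\le D(x)$. Any weak limit $\eta$ thus satisfies $I_L(\eta)=D(x)$ almost surely, for every integer $L$. Its total action is at most $D(x)$, so $\eta=\xi$.
\end{proof}

\subsection{Response to a perturbation of the potential}

We can now express the effect of a small change of $V_h$ as an integral along a ray. Consider functions $F_h$ on $[0,\ell_0/h]\times\X$ such that
\begin{equation}\label{F}
F_h(\sigma,x_*)=0,\qquad |\nabla F_h(\sigma,\cdot)|\le C(1+\sigma)^2,\qquad F_h\to F\text{ pointwise as }h\to0 .
\end{equation}

\begin{prop}\label{response}
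Assume \eqref{F} and one of the following.
\begin{enumerate}
\item[(a)] On $[0,\ell_0/h]\times\X$, the function $R_h$ is bounded by a fixed power of $1/h$ and is a classical solution of
\[
\partial_\sigma R_h+\tfrac h2\Delta R_h-\nabla v_h\cdot\nabla R_h+F_h=0 .
\]
\item[(b)] There are two families $(v_h^i,V_h^i)$, $i=0,1$, adapted to $V$, and an integer $j\ge1$, such that $F_h=h^{-j}(V_h^1-V_h^0)$ and $R_h=h^{-j}(v_h^1-v_h^0)$.
\end{enumerate}
If $\xi$ is the only ray from $x$, then
\[
\lim_{h\to0}\big(R_h(0,x)-R_h(0,x_*)\big)=\int_0^\infty F(\sigma,\xi(\sigma))\,\dd\sigma .
\]
\end{prop}

\begin{proof}
(a) Take $\ell$ from Lemma \ref{couple} and put $\sigma_1=\ell/h$. By It\^o's formula,
\begin{align*}
R_h(0,x)-R_h(0,x_*)={}&\int_0^{\sigma_1}\E\big[F_h(\sigma,Y^x_\sigma)-F_h(\sigma,Y^{x_*}_\sigma)\big]\dd\sigma\\
&+\E\big[R_h(\sigma_1,Y^x_{\sigma_1})-R_h(\sigma_1,Y^{x_*}_{\sigma_1})\big].
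\end{align*}
In the variables $(\sigma/h,x/h)$, the equation for $R_h$ is a backward heat equation with bounded drift and source $hF_h$. The interior gradient estimate \cite{lsu} then bounds $|\nabla R_h(\sigma_1,\cdot)|$ by a power of $1/h$. By Lemma \ref{couple}(a), the last term is at most this power times $Ce^{-c\ell/h}$, and so tends to zero. By the same lemma, the integrand is bounded by $C(1+\sigma)^2e^{-c\sigma}$. It converges to $F(\sigma,\xi(\sigma))$ by Lemma \ref{couple}(b), because the only ray from $x_*$ is constant. Dominated convergence gives the result.

(b) By Lemma \ref{first}(a), after adding a constant to $v_h^1$ we have $|v_h^1-v_h^0|\le C$ at time $\ell_0/h$. For $p\in[0,1]$, let $v_h^p$ solve \eqref{hj} on $[0,\ell_0/h]$ with potential $V_h^p=(1-p)V_h^0+pV_h^1$ and terminal value $(1-p)v_h^0+pv_h^1$. This solution exists and depends smoothly on $p$, because $e^{-v_h^p/h}$ solves a linear equation. The mean value theorem provides $p_h\in[0,1]$ such that
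\[
R_h(0,x)-R_h(0,x_*)=\tilde R_h(0,x)-\tilde R_h(0,x_*),\qquad \tilde R_h=h^{-j}\,\partial_pv_h^p\big|_{p=p_h}.
\]
The family $(v_h^{p_h},V_h^{p_h})$ is adapted to $V$, with $\ell_0/2$ in place of $\ell_0$. The function $\tilde R_h$ solves the equation in (a) for this family, and $|\tilde R_h|\le C(h^{-j}+h^{-3})$ by the maximum principle. So (a) applies.
\end{proof}

\section{Inference of the landscape from a single snapshot}\label{one}

\subsection{Identifiability theorem}

The next theorem is the central result of the article. Applied with $w=2bS^t$, for which $w(t,\cdot)=2q(t)b(t,\cdot)$, it gives the first part of Theorem \ref{summary}.

\begin{theo}\label{main}
Let two counters $(\tau^i,t^i,\Psi^i,a^i,w^i,\mu_0^i)$, $i=0,1$, have the same snapshot, and suppose that $w^0(t^0,\cdot)$ is simple. Then each of the three functions
\[
\frac{\Psi}{\tau}(t,\cdot),\qquad \frac w\tau(t,\cdot),\qquad \Big(\frac a\tau+\frac{\partial_s\Psi}{\tau^2}\Big)(t,\cdot)
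\]
is the same for the two counters, up to an additive constant.
\end{theo}

\begin{proof}
We rescale and translate time in each counter, so that both have diffusivity $1$ and are observed at the same time $t$. They may then start at different times, which plays no role. Put
\[
\phi=(\Psi^1-\Psi^0)(t,\cdot),\qquad \chi=(U^1-U^0)(t,\cdot),\qquad k_j=\partial_s^j(w^1-w^0)(t,\cdot),\quad j=0,1,2 .
\]
By the formula for $U$ in \eqref{schr}, it suffices to show that $k_0$, $\phi$ and $\chi$ are constant. The functions $u_z^1(t,\cdot)$ and $u_z^0(t,\cdot)$ are proportional for every $z$. For either sign in \eqref{defv} we therefore have
\begin{equation}\label{data}
v_h^1(0,\cdot)-v_h^0(0,\cdot)=-h\phi+\text{constant}.
\end{equation}

\underline{Step 1}: By \eqref{data}, the functions $v_h^0(0,\cdot)$ and $v_h^1(0,\cdot)$ have the same subsequential limits modulo constants. Lemma \ref{first}(c) gives $V_+^0=V_+^1$, so $k_0$ is constant. The two counters thus share the points $x_\pm$ and the potentials $V_\pm$, and each potential has a single nondegenerate zero. We call their rays $+$rays and $-$rays.

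\underline{Step 2}: Since $[k_0]_\pm=0$, Taylor's formula shows that $F_h=h^{-1}(V_h^1-V_h^0)$ satisfies \eqref{F}, with $F(\sigma,\cdot)=\pm\sigma[k_1]_\pm$. Let $\xi$ be a $\pm$ray and let $\sigma_0>0$. There is only one ray from $\xi(\sigma_0)$, so Proposition \ref{response}(b) and \eqref{data} give
\[
-[\phi]_\pm(\xi(\sigma_0))=\pm\int_{\sigma_0}^\infty(\sigma-\sigma_0)\,[k_1]_\pm(\xi(\sigma))\,\dd\sigma .
\]
Rays converge exponentially, so we may differentiate twice in $\sigma_0$. We obtain
\begin{equation}\label{ode}
(\phi\circ\xi)''=\mp[k_1]_\pm\circ\xi\qquad\text{along every $\pm$ray }\xi .
\end{equation}
By continuity this also holds at the starting point of the ray. Lemma \ref{maxp} below now shows that $\phi$ and $k_1$ are constant.

\underline{Step 3}: Since $[k_0]_\pm=[k_1]_\pm=0$, the functions $F_h=h^{-2}(V_h^1-V_h^0)$ satisfy \eqref{F}, with $F(\sigma,\cdot)=\mp\frac{\sigma^2}2[k_2]_\pm-[\chi]_\pm$. The difference \eqref{data} is now constant, so Proposition \ref{response}(b) gives
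\[
\int_{\sigma_0}^\infty\Big(\pm\frac{(\sigma-\sigma_0)^2}2[k_2]_\pm(\xi(\sigma))+[\chi]_\pm(\xi(\sigma))\Big)\dd\sigma=0\qquad\text{for all }\sigma_0>0 .
\]
Three differentiations yield $(\chi\circ\xi)''=\mp[k_2]_\pm\circ\xi$. This is \eqref{ode} for the pair $(\chi,k_2)$, and Lemma \ref{maxp} shows that $\chi$ is constant.
\end{proof}

The function $k_1$ in \eqref{ode} is unknown. It contains the effects of death, of subsampling and of the time dependence of $b$. We eliminate it by adding the two equations, and conclude with a barrier argument in the manner of Hopf and Bony \cite{bony}. The velocity of a ray need not depend continuously on its starting point, so we give the argument in full.

\begin{lem}\label{maxp}
Let $w(t,\cdot)$ be simple. If $\phi\in C^2(\X)$ and $k_1\in C(\X)$ satisfy \eqref{ode} for both signs, then $\phi$ and $k_1$ are constant.
\end{lem}

\begin{proof}
From each $x$ choose a $+$ray and a $-$ray, and denote their initial velocities by $p_\pm(x)$. Their initial accelerations are $\mp\nabla w(t,x)$, which are opposite. Also $|p_+|^2+|p_-|^2=2\osc w(t,\cdot)$, where $\osc=\max-\min$. Define
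\[
\mathcal A\psi=p_+^\top(\nabla^2\psi)\,p_++p_-^\top(\nabla^2\psi)\,p_- .
\]
When we add the two equations \eqref{ode} at $\sigma=0$, the acceleration terms cancel, and so do the terms $k_1(x)$. What remains is
\[
\mathcal A\phi(x)=k_1(x_+)-k_1(x_-)\qquad\text{for every }x .
\]
The left-hand side is nonpositive at a maximum of $\phi$ and nonnegative at a minimum. Hence $\mathcal A\phi=0$.

Let $D$ be the Agmon distance for $V_+$. Let $y$ minimize $D$ over the set of maximizers of $\phi$. We claim that $y=x_+$. Suppose not, so that $V_+(y)>0$. Since $|p_+|^2=2V_+$, there is a small closed ball $\mathcal O$ centered at $y$ on which
\begin{equation}\label{transv}
|p_+(x)|^2-2(x-y)\cdot p_+(x)\ge V_+(y).
\end{equation}
With $C_1$ from Lemma \ref{rays}(c), fix $\alpha$ such that $\alpha V_+(y)^2>4(C_1+1)\osc w(t,\cdot)$. On $\mathcal O$ put
\[
H(x)=D(x)-D(y)+|x-y|^2,\qquad \psi=\phi+\varepsilon\,(e^{-\alpha H}-1).
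\]
On the compact set $\partial\mathcal O\cap\{H\le0\}$ we have $D<D(y)$, and hence $\phi<\max\phi$. On the rest of $\partial\mathcal O$ we have $\psi<\phi$. For small $\varepsilon>0$ it follows that $\psi<\max\phi=\psi(y)$ on all of $\partial\mathcal O$. So $\psi$ attains its maximum at an interior point $x_0$.

Define $\tilde H$ and $\tilde\psi$ in the same way, with $D(x)$ replaced by
\[
D(x_0)-p_+(x_0)\cdot(x-x_0)+C_1|x-x_0|^2 .
\]
By Lemma \ref{rays}(c), $\tilde\psi\le\psi$ with equality at $x_0$. The $C^2$ function $\tilde\psi$ thus has a local maximum at $x_0$, and $\mathcal A\tilde\psi(x_0)\le0$. On the other hand, $\nabla^2\tilde H=2(C_1+1)I$, and $|\nabla\tilde H\cdot p_+|(x_0)\ge V_+(y)$ by \eqref{transv}. Therefore
\[
\mathcal A\tilde\psi(x_0)\ge\varepsilon\alpha e^{-\alpha H(x_0)}\big(\alpha V_+(y)^2-4(C_1+1)\osc w(t,\cdot)\big)>0,
\]
a contradiction.

We have shown that $\phi(x_+)=\max\phi$. The same argument for $-\phi$ gives $\phi(x_+)=\min\phi$. So $\phi$ is constant, and then $k_1$ is constant by \eqref{ode}.
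\end{proof}

\begin{rem}
Theorem \ref{main} does not require knowing what is being counted. Suppose, for example, that each division is recorded independently with an unknown smooth probability $r(s,x)$. The proof of Proposition \ref{gen} then gives a counter with $w=2rbS^t$, and the landscape is identified whenever $(rb)(t,\cdot)$ is simple.
\end{rem}

\begin{rem}\label{sharp}
Simplicity cannot be omitted. Let $b$ and $d$ be independent of the last coordinate $x_g$, let $\mu_0$ be uniform, and let $\Psi^0=0$. For small $\varepsilon$ put $p_s(x_g)=1+\varepsilon s(t-s)\cos2\pi x_g$. Let $\Psi^1(s,x_g)$ be the periodic solution with mean zero of $\partial_g(p_s\partial_g\Psi^1)=\partial_sp_s-\frac\tau2\partial_g^2p_s$. In both models the last coordinate of a cell sampled at $t$ is uniform, and independent of the genealogy and of the other coordinates. The snapshots agree, although $\partial_g^2\Psi^1(t,\cdot)=-\varepsilon t\cos2\pi x_g$.

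The gradient assumption cannot be omitted either. Replacing $X_s$ by $X_s+(s-t)e$, for a fixed vector $e$, adds $e$ to the drift at time $t$ and leaves the snapshot unchanged.
\end{rem}

\subsection{Time-independent coefficients}\label{auto}

The weights $2^{-\tilde m}$ of \cite{ventre} sum to one over the leaves of any nonempty binary tree. The probability that the sample is nonempty is thus a function of $\tilde\rho_t$:
\begin{equation}\label{kraft}
\langle\mu_0,S^t(0,\cdot)\rangle=\sum_m2^{-m}\tilde\rho_t(m,\X).
\end{equation}
We use this identity to fix the additive constant in the birth rate.

\begin{cor}\label{autocor}
Consider two models in which $\Psi,b,d$ do not depend on time, with $b^0$ simple. If $q^0(t)=q^1(t)$ and $\tilde\rho^0_t=\tilde\rho^1_t$ for one $t>0$, then the models have the same $\nabla\Psi$, $b$, $d$ and $\mu_0$.
\end{cor}

\begin{proof}
Put $a^i=b^i-d^i$. By Theorem \ref{main} the drifts agree, $b^1=b^0+c$ and $a^1=a^0+c'$, for constants $c,c'$. Proposition \ref{gen} with $z=1$ gives
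\[
e^{t(\LL^*+a^0)}\big(e^{c't}\mu_0^1-\mu_0^0\big)=0 .
\]
By \eqref{schr}, this semigroup is conjugate to a self-adjoint one, so it is injective on $L^2$. It is then injective on signed measures: apply this to the image of the measure at time $\varepsilon$, and let $\varepsilon\to0$. Hence $e^{c't}\mu_0^1=\mu_0^0$. Both initial laws have mass one, so $c'=0$ and $\mu_0^1=\mu_0^0$.

The two equations \eqref{kpp} now differ only by the term $-c(S^t)^2$. If $c\ne0$, the comparison principle makes their solutions strictly ordered at $s=0$, which contradicts \eqref{kraft}.
\end{proof}

\section{Trajectory inference from a time course with death and subsampling}\label{course}

\subsection{Characterization of the identifiable quantities}

By the \emph{sampled tree} at time $t$ we mean the genealogy of the sampled cells, together with the times of its branch points and the states of its leaves. The next theorem shows that a time course of such trees identifies exactly what generation numbers identify.

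\begin{theo}\label{class}
Consider two models, and suppose that $b^0(t,\cdot)$ is simple for a dense set of $t\in[0,T]$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\tilde\rho_t^0=\tilde\rho_t^1$ for all $t\in[0,T]$.
\item[(ii)] The models have the same $\nabla\Psi$, $\mu_0$, $q(0)$, $\beta$ and $\gamma$.
\item[(iii)] For all $t\in[0,T]$, the sampled trees at time $t$ have the same law.
\end{enumerate}
In particular, (i) implies that the path-measures of \eqref{sde} agree. If also $q^0=q^1$, then $b^0=b^1$ and $d^0=d^1$.
\end{theo}

By Baire's theorem applied at rational times, the hypothesis holds for a residual set of birth rates. The remaining trade-off between $q$, $b$ and $d$ is analogous to those known in phylodynamics \cite{stadler,louca}.

\begin{proof}
(i)$\Rightarrow$(ii). The intensity at $t=0$ gives $q(0)$ and $\mu_0$. By Theorem \ref{main} and continuity in $t$, the drifts agree and $\beta^1-\beta^0=c(t)$ depends on time only. The total intensity $n_t=\sum_m\tilde\rho_t(m,\cdot)$ is positive for $t>0$, and by Proposition \ref{gen} with $z=1$ it satisfies
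\begin{equation}\label{total}
\partial_tn_t=\LL^*n_t+\gamma n_t .
\end{equation}
Hence $\gamma^0=\gamma^1$.

Let $\mathcal N_t$ be the number of living cells. The left-hand side of \eqref{kraft} equals $1-\E(1-q(t))^{\mathcal N_t}$. Differentiating with the generator of the process, we find that its derivative is
\[
\E\sum_{X\text{ alive at }t}q\,(1-q)^{\mathcal N_t-1}\Big(\frac{q'}q+(1-q)\,b(t,X)-d(t,X)\Big).
\]
The factor $q(1-q)^{\mathcal N_t-1}$ is the probability that $X$ is the only sampled cell, that is, that $X$ is sampled with $\tilde m=0$. Therefore
\begin{equation}\label{single}
\frac{\dd}{\dd t}\sum_m2^{-m}\tilde\rho_t(m,\X)=\big\langle(\gamma-\beta)(t,\cdot),\,\tilde\rho_t(0,\cdot)\big\rangle .
\end{equation}
Since $\tilde\rho_t(0,\X)>0$ by \eqref{fk}, we conclude that $c(t)=0$.

(ii)$\Rightarrow$(iii). Order the two daughters at each division. Let $K(s,x;s',y)$ be the kernel, from time $s$ to time $s'$, of the propagator of
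\[
\LL-(b+d)+2b(1-S^t)=\LL+b-d-2bS^t .
\]
The term $2b(1-S^t)$ accounts for divisions at which one daughter leaves no sampled descendant. We condition on the first branching event and argue by induction on the number of leaves, as for the likelihood in \cite{fitzjohn}. The density of a nonempty sampled tree, with the states of the root and of the branch points included, is then a product. It has the factor $\mu_0$ for the root, $K$ for each edge, $b$ for each branch point and $q(t)$ for each leaf.

By \eqref{kpp}, the function $\hat S(s,\cdot)=S^t(s,\cdot)/q(s)$ solves
\[
-\partial_s\hat S=\LL\hat S+\gamma\hat S-\beta\hat S^2,\qquad \hat S(t,\cdot)=1 .
\]
Moreover $K=\frac{q(s)}{q(s')}\hat K$, where $\hat K$ is the kernel for $\LL+\gamma-2\beta\hat S$. After this substitution, the factors are $q(0)\mu_0$ for the root, $\hat K$ for each edge, $\beta$ for each branch point and $1$ for each leaf. All of them are determined by the quantities in (ii).

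The implication (iii)$\Rightarrow$(i) is immediate.
\end{proof}

\subsection{Consistency theorem}

Let $t_1,\dots,t_N$ be independent times with a known law $\pi$ on $[0,T]$. At each $t_i$ we sample one independent clone of the true model $\theta^*$; the sample may be empty. A law $\pi$ with full support describes a time course, and a Dirac mass describes a single snapshot. Put
\[
\hat\varrho_N=\frac1N\sum_{i=1}^N\ \sum_{\text{sampled cells of clone }i}\delta_{(t_i,\tilde m,x)},\qquad \Phi(\theta)=\pi(\dd t)\,\tilde\rho_t(m,\dd x).
\]
Fix continuous functions $f_j(t,m,x)$, $j\ge1$, bounded by $1$ and each supported on one value of $m$, whose span is dense in $C_0([0,T]\times\mathbb N\times\X)$. Set $\|\varrho\|^2=\sum_j2^{-j}\langle f_j,\varrho\rangle^2$.

Equip the set of models with the $C^6$ topology for the coefficients and the narrow topology for $\mu_0$. Let $J(\theta)$ be the squared Sobolev norm of order $g+7$ of $(\Psi,b,d,\log q)$. Its sublevel sets are compact. Let $\Theta$ be a closed set of models that contains $\theta^*$. It expresses any prior knowledge, and may be the set of all models. We define $\hat\theta_N$ as a measurable minimizer over $\Theta$ of
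\[
\|\hat\varrho_N-\Phi(\theta)\|^2+\lambda_NJ(\theta).
\]

\begin{theo}\label{consistent}
Suppose that $J(\theta^*)<\infty$, $\lambda_N\to0$ and $N\lambda_N\to\infty$. The following convergences hold in probability, uniformly for functions and narrowly for measures.
\begin{enumerate}
\item If $t>0$ lies in the support of $\pi$ and $b^*(t,\cdot)$ is simple, then $\nabla\hat\Psi_N(t,\cdot)\to\nabla\Psi^*(t,\cdot)$.
\item If $\pi$ has full support and $b^*(t,\cdot)$ is simple for a dense set of times, then the estimates of $\nabla\Psi,\mu_0,q(0),\beta,\gamma$ and of the path-measure of \eqref{sde} converge to their true values. If $q$ is fixed in $\Theta$, so do the estimates of $b$ and $d$.
\item If $\pi=\delta_t$ with $t>0$, if the models of $\Theta$ have time-independent $\Psi,b,d$ and a fixed $q$, and if $b^*$ is simple, then the estimates of $\nabla\Psi,b,d,\mu_0$ converge to their true values.
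\end{enumerate}
\end{theo}

\begin{proof}
By \eqref{fk} and the stability of \eqref{sde} and \eqref{kpp}, each $\tilde\rho_t(m,\cdot)$ is narrowly continuous in $(\theta,t)$. Hence $\Phi$ is continuous and minimizers exist. The size of a clone is dominated by a Yule process, so it has a bounded second moment, and $\E\|\hat\varrho_N-\Phi(\theta^*)\|^2\le C/N$. By minimality,
\[
\|\hat\varrho_N-\Phi(\hat\theta_N)\|^2+\lambda_NJ(\hat\theta_N)\le\|\hat\varrho_N-\Phi(\theta^*)\|^2+\lambda_NJ(\theta^*).
\]
It follows that $\|\Phi(\hat\theta_N)-\Phi(\theta^*)\|\to0$ in probability. It also follows that, with probability tending to one, $\hat\theta_N$ lies in the compact set $\mathcal K=\Theta\cap\{J\le J(\theta^*)+1\}$. So the distance from $\hat\theta_N$ to $\{\theta\in\mathcal K:\Phi(\theta)=\Phi(\theta^*)\}$ tends to zero in probability. By continuity in $t$, every model in this set has the true intensity $\tilde\rho_t$ at every $t$ in the support of $\pi$.

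The three statements now follow from Theorem \ref{main}, Theorem \ref{class} and Corollary \ref{autocor}, and from the continuity of the path-measure with respect to $(\Psi,\mu_0)$.
\end{proof}

\subsection{Rate of convergence in finite-dimensional families}

The limit $|z|\to\infty$ involves arbitrarily large generation numbers. In a finite-dimensional family only finitely many are needed, and the usual parametric rate holds.

\begin{theo}\label{rate}
Let $q$ and $\mu_0$ be known. Let $\vartheta=(\Psi,b,d)$ range over a compact set of models in a finite-dimensional vector space of $C^6$ triples, normalized by $\int\Psi(s,x)\,\dd x=0$. Suppose that this set contains the true value $\vartheta^*$, that $\pi$ has full support, and that $b^*(t,\cdot)$ is simple for a dense set of times. Then for every sufficiently large fixed $n$, a minimizer $\hat\vartheta_N$ of $\sum_{j\le n}\langle f_j,\hat\varrho_N-\Phi(\vartheta)\rangle^2$ satisfies
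\[
\E|\hat\vartheta_N-\vartheta^*|^2=O(1/N).
\]
\end{theo}

\begin{proof}
The solutions of \eqref{kpp} and \eqref{master} depend smoothly on $\vartheta$ in a neighborhood of $\vartheta^*$ in the ambient space. We first show that the derivative of $\Phi$ at $\vartheta^*$ is injective. Write $\delta$ for the derivative in a given direction, and suppose that $\delta\langle f_j,\Phi\rangle=0$ for all $j$. Then $\delta u_z(t,\cdot)=0$ for every observation time $t>0$ and every $z$, since $\delta u_z(t,\cdot)$ is entire in $z$ with zero coefficients.

Take $\tau=1$, and fix $t>0$ with $b^*(t,\cdot)$ simple. Differentiate \eqref{defv} and \eqref{hj}. We find that $\delta v_h(0,\cdot)=-h\,\delta\Psi(t,\cdot)$, and that $\delta v_h$ solves the linear equation of Proposition \ref{response}(a) with source $(\mp\delta w-h^2\delta U)(t-h\sigma,\cdot)$. The Feynman--Kac formula for \eqref{schr} gives $|\delta f_z|\le C(1+|z|)f_z$, so $|\delta v_h|\le C/h$. We make the source vanish at $x_\pm$ by adding to $\delta v_h$ a function of $\sigma$, which preserves this bound.

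Proposition \ref{response}(a) with $R_h=\delta v_h$ shows that $\int_{\sigma_0}^\infty[\delta w(t,\cdot)]_\pm(\xi)\,\dd\sigma=0$ for every $\pm$ray and every $\sigma_0>0$. Hence $\delta w(t,\cdot)=2\,\delta\beta(t,\cdot)$ is constant. We may then apply the proposition to $R_h=h^{-1}\delta v_h$. This yields \eqref{ode} with $\phi=\delta\Psi(t,\cdot)$ and $k_1=\partial_s\delta w(t,\cdot)$. Lemma \ref{maxp} and the normalization give $\delta\Psi(t,\cdot)=0$. By density, $\delta\Psi=0$ and $\delta\beta$ depends on time only. Differentiating \eqref{total} gives $\delta\gamma=0$, and differentiating \eqref{single} then gives $\delta\beta=0$. As $q$ is fixed, the direction is zero.

Let $\Phi_n=(\langle f_j,\Phi\rangle)_{j\le n}$. We claim that for some $n$, and hence for all larger ones,
\[
|\Phi_n(\vartheta)-\Phi_n(\vartheta^*)|\ge|\vartheta-\vartheta^*|/n\qquad\text{for all }\vartheta .
\]
Otherwise, let $\vartheta_n$ violate this inequality. Every limit point of $(\vartheta_n)$ has the same $\Phi$ as $\vartheta^*$, so $\vartheta_n\to\vartheta^*$ by Theorem \ref{class}. Any limit point of $(\vartheta_n-\vartheta^*)/|\vartheta_n-\vartheta^*|$ is then a unit vector in the kernel of the derivative, which is impossible.

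Finally, minimality and the claim give $|\hat\vartheta_N-\vartheta^*|^2\le4n^2\sum_{j\le n}\langle f_j,\hat\varrho_N-\Phi(\vartheta^*)\rangle^2$. The right-hand side has expectation $O(1/N)$.
\end{proof}

\section{Division recording with an unknown death rate}\label{recording}

Theorem \ref{main} applies to real generation numbers, with $w=2b$. For a time course more is true, because $w$ no longer depends on the time of observation. By Proposition \ref{gen}, the function $G_z(t,\cdot)=\sum_mz^m\rho_t(m,\cdot)$ satisfies
\begin{equation}\label{realeq}
\partial_tG_z-\frac\tau2\Delta G_z=\nabla\cdot(G_z\nabla\Psi)+\big(\gamma+2(z-1)b\big)G_z,\qquad z\in\mathbb R .
\end{equation}
Given the data, this is a \emph{linear} system for the unknowns $(\Psi,b,\gamma)$.

\begin{theo}\label{real}
Let $G_z$ be generated by a model with coefficients $(\Psi^0,b^0,\gamma^0)$, and let $(\Psi^1,b^1,\gamma^1)$ be another $C^2$ solution of \eqref{realeq}. Then $b^1=b^0$.

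Suppose in addition that, at some $t>0$, the set of maximizers or the set of minimizers of $b^0(t,\cdot)$ has zero one-dimensional Hausdorff measure. Then $\nabla\Psi^1=\nabla\Psi^0$ and $\gamma^1=\gamma^0$ at time $t$. In particular, if $q$ is known, the death rate at time $t$ is determined.
\end{theo}

\begin{proof}
Take $\tau=1$ and put $\phi=\Psi^1-\Psi^0$. Subtracting the two equations gives
\begin{equation}\label{diff}
\nabla\phi\cdot\nabla\log G_z+\Delta\phi+\gamma^1-\gamma^0+2(z-1)(b^1-b^0)=0 .
\end{equation}
Fix $t>0$ and let $v_h$ be given by \eqref{defv} for the true model. Then $\nabla\log G_z=-\nabla\Psi^0-h^{-1}\nabla v_h$, which is $O(1/h)$ by Lemma \ref{first}(a). Since $|z-1|=h^{-2}$, letting $h\to0$ gives $b^1=b^0$.

Equation \eqref{diff} now says that $\nabla\phi(t-h\sigma,\cdot)\cdot\nabla v_h(\sigma,\cdot)=O(h)$. Choose the sign for which the zero set of $V=V_\pm$ has zero Hausdorff measure. Fix $x$ and $L\ge2$, and let $Y$ solve \eqref{Y} from $(0,x)$. The process $\phi(t-h\sigma,Y_\sigma)$ has drift $O(h)$ and quadratic variation $O(h)$ on $[0,L]$. Hence
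\[
\sup_{\sigma\le L}|\phi(t,Y_\sigma)-\phi(t,x)|\to0\qquad\text{in probability}.
\]
By \eqref{ito} and Lemma \ref{first}(b),
\[
\E\int_0^LV(Y_\sigma)\,\dd\sigma\le v_h(0,x)-\min v_h(L,\cdot)+o(1)\le\max A_L+o(1)\le C,
\]
with $C$ independent of $L$. By Markov's inequality there is therefore a point $y_L$ with $V(y_L)\le2C/L$ and $|\phi(t,y_L)-\phi(t,x)|\le1/L$. Letting $L\to\infty$, we see that $\phi(t,\cdot)$ takes each of its values on $\{V=0\}$. Its range is then an interval of Lebesgue measure zero, so $\phi(t,\cdot)$ is constant. Equation \eqref{diff} gives $\gamma^1=\gamma^0$ at time $t$.
\end{proof}

\begin{rem}
Zero measure cannot be replaced by finite measure. Let $b$ be independent of $x_g$, with extremal sets that are circles, and let $\mu_0$ be uniform. For a small smooth function $\psi(x_g)$, the choices $(\Psi,d)=(0,1)$ and $(\Psi,d)=(\psi,1+\psi'')$ give the same functions $G_z$, which do not depend on $x_g$.
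\end{rem}

\section{Discussion}

We have shown that, for a generic birth rate, the bias described in \cite{ventre} comes from the choice of the weights $2^{-\tilde m}$. The joint law of state and observable generation number contains the unbiased landscape, whatever the death rate and the sampling fraction, and it does so at each timepoint separately. Over a time course, this one integer per cell identifies as much as the complete sampled trees. The observation in \cite{ventre} that most of the tree is not needed therefore extends, as far as identifiability is concerned, to experiments with death and subsampling.

\bigskip

These results have several limits. We prove no nonparametric rate of convergence, and we expect recovery from one snapshot to be severely ill-posed, since the proof uses the far tail of the generation number. The number of test functions and the constant in Theorem \ref{rate} come from compactness and depend on the true model. The criteria of Section \ref{course} are not convex, and we have not tested them numerically. For real generation numbers, by contrast, fitting \eqref{realeq} is a linear problem.

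\bigskip

Two questions about the hypotheses remain open. The first concerns birth rates that depend on only a few genes, such as those simulated in \cite{ventre}. They are not simple, and Remark \ref{sharp} shows that identifiability can then fail; a positive result would have to use the coupling between genes through $\Psi$. The second concerns the state space $\mathbb R^g$. There the moving frame of Remark \ref{sharp} preserves the gradient structure, so a single snapshot cannot detect a linear term in the landscape. It would be interesting to know whether the full ambiguity is finite-dimensional.

\end{document}
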